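# Benign Overfitting in Cox Regression: Interpolating the Ranks, Learning the Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting is well understood in linear regression and classification. Whether it occurs in survival analysis has remained open. We settle this question for the Cox model with Gaussian bi-level covariates, trained by unregularized gradient descent. First, we give a necessary and sufficient deterministic condition for the limiting predictor to be the minimum-norm interpolator of the ranks of the observed times. For $n$ uncensored isotropic samples, the condition has a sharp threshold at dimension of order $n\sqrt{\log n}$. Second, we compute the limiting test concordance under general noninformative censoring, both when the dimension is proportional to $n$ and when it is much larger. This yields necessary and sufficient conditions for benign overfitting. If censoring is independent of the covariates, only the spectrum matters. Otherwise overfitting can be harmful even though the model is correctly specified. When events are rare, the predictor can align with the coefficients of the censoring hazard. If low-risk subjects drop out faster, the first gradient step ranks test subjects optimally while the limit ranks them in reverse.

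## 1 Introduction

A linear model with many more parameters than samples can fit noisy data exactly and still predict nearly optimally. Conditions for this *benign overfitting* are known for regression [BLLT20, BS26] and classification [MNS+21, WMT21]. The two problems are closely related. Gradient descent on the logistic loss converges in direction to a maximum-margin classifier [SHN+18], and in high enough dimension that classifier is a least-squares interpolator of the labels [MNS+21, HMX21].

Survival data are often overparameterized. A genomic study, for example, may record thousands of covariates for a few hundred patients. The standard loss is Cox's negative log partial likelihood [Cox72], and it differs from the losses above in two ways. It couples all samples through their risk sets. It must also handle *censoring*, which occurs when a subject leaves the study before the event. In fixed dimension, the Cox estimator is consistent even if censoring depends on the covariates [AG82].

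With enough covariates, the training subjects can be ordered perfectly and the partial likelihood has no maximizer. Liu, Cai and Li [LCL25] recently asked how survival models generalize in this regime. Two questions have remained unanswered even for linear predictors: a) what does the trained model interpolate, and b) when does it rank new subjects correctly? We answer both.

### 1.1 Our contributions

- We give a **deterministic condition**, necessary and sufficient, for Cox training to select the minimum-norm interpolator of the ranks (Theorem 1). Without censoring, we find its sharp threshold (Theorem 2). For isotropic covariates the threshold is of order $n\sqrt{\log n}$, compared with $2n\log n$ in binary classification [ASH21].
- We determine the **limiting predictor** under general noninformative censoring (Theorems 3 and 4). It is governed by a least-squares problem in which censored subjects incur a one-sided loss.
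- We obtain **necessary and sufficient conditions for benign overfitting** (Theorem 5). Under covariate-independent censoring, they reduce to two conditions on the spectrum (Corollary 1).
- We show that **interpolation loses the robustness of Cox regression to covariate-dependent censoring**. For every signal strength, there is a proportional-hazards censoring mechanism under which the limit has the worst possible concordance (Theorem 6). One gradient step has the best possible concordance on the same data (Proposition 1).

### 1.2 Related work

**High-dimensional Cox regression.** Zhang, Zhou and Ye [ZZY22] locate the phase transition for the existence of the maximum partial likelihood estimator and analyze the estimator where it exists. Replica calculations treat that estimator [CBPP17, MMC23] and its ridge-penalized version [SC19]. Oracle inequalities are known for the lasso [HSY+13]. These analyses of estimation error require a finite minimizer. The work closest to our question is [LCL25], which determines whether several survival losses can be interpolated, and whether this is possible at finite norm. To our knowledge, no earlier result gives the test concordance of the interpolating Cox predictor.

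**Maximum margin and interpolation.** The technique of certifying a maximum-margin solution through the signs of an interpolator's dual vector is due to [MNS+21, HMX21]. Wang, Muthukumar and Thrampoulidis [WMT21] extended it to differences of class scores, using a label encoding that makes all constraints active. Theorem 1 applies this technique to constraints between subjects. The resulting condition involves cumulative sums of the dual vector, which accounts for the different threshold.

**Limits of interpolating predictors.** Shamir [Sha22] showed that maximum-margin classifiers with high-dimensional nuisance features minimize a squared hinge risk, and that benign overfitting depends on the minimizer of that risk. Theorem 3 follows this viewpoint. Theorem 4 uses Gordon's comparison inequality, as [MRSY19] did for classification. Margin-based ranking [VPSV11] and one-sided losses [SCJ07] have been proposed as explicit survival methods. It is classical that misspecified losses recover a single Gaussian index up to a scalar [LD89]. In our setting that scalar can be negative.

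### 1.3 Organization

Section 2 sets up the model. Section 3 treats exact interpolation, Section 4 computes the limiting predictor, and Section 5 characterizes benign overfitting. Section 6 proves the main results. Auxiliary lemmas are proved in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_j$ for a standard basis vector, and $a_\pm=\max(\pm a,0)$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

## 2 Problem setting

### 2.1 Data model

A subject has covariates $x$, an event time $T$ and a censoring time $C\in(0,\infty]$. We observe $n$ independent copies of $(x,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. We call a subject with $\Delta=1$ an *event*.

**Assumption 1 (Bi-level covariates).** We have $x=(\sqrt\lambda\,u,\xi)$, with independent $u\sim N(0,I_s)$ and $\xi\sim N(0,I_p)$. The parameters $\lambda\ge1$, $s$ and $p$ may depend on $n$, and $s\ll n$.

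This is the ensemble of [MNS+21], without a restriction to polynomial scalings. The case $\lambda=1$ is isotropic.

**Assumption 2 (Cox model with noninformative censoring).** For some $\theta>0$ and a continuous $\Lambda_0$ that increases strictly from $0$ to $\infty$,
$$\mathbb P(T>t\mid x)=\exp\big(-\Lambda_0(t)e^{\theta u_1}\big).$$
Given $x$, the time $C$ is independent of $T$, and its law depends only on $u_1,\dots,u_r$, where $r\le s$. The integer $r$ and the law of $(u_1,\dots,u_r,T,C)$ do not depend on $n$, and $\mathbb P(\Delta=1)>0$.

Both assumptions are in force throughout. Almost surely, no event is tied in time with another subject. Conditional independence gives, for integrable $f$,
$$\mathbb E[\Delta f(u,Y)]=\int \mathbb E\big[f(u,t)e^{\theta u_1}1\{Y\ge t\}\big]\,d\Lambda_0(t).\tag{1}$$

Our main example is *proportional-hazards censoring*,
$$\mathbb P(C\ge t\mid x)=G_0(t)^{\exp(\zeta^\top u)},\tag{2}$$
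where $G_0$ is any survival function and $\zeta$ is supported on the first $r$ coordinates. Taking $\zeta=0$ gives every covariate-independent mechanism, including no censoring.

The data matrix is $X=[\sqrt\lambda\,U,\ \Xi]\in\mathbb R^{n\times(s+p)}$. We write a predictor as $w=(v/\sqrt\lambda,\omega)$, so that $w^\top x=v^\top u+\omega^\top\xi$. Finally, we set
$$\kappa_n=\frac{p}{n\lambda}.$$

### 2.2 Concordance

The norm of an interpolating Cox predictor diverges during training, so we evaluate the ranking it induces. For two fresh subjects, define
$$\mathcal C(w)=\mathbb P(w^\top x>w^\top x'\mid T<T'),\qquad \rho(w)=\frac{v_1}{\sqrt{\|v\|^2+\|\omega\|^2}}.$$
Since $\mathbb P(T<T'\mid x,x')$ is the logistic function of $\theta(u_1-u_1')$,
$$\mathcal C(w)=\tfrac12+\tfrac12\,\mathbb E\Big[\operatorname{sgn}\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\tanh(\theta g/\sqrt2)\Big],$$
where $g,g'$ are independent standard normals. This is continuous and strictly increasing in $\rho$. At $\rho=1$ it equals the best concordance $\mathcal C^*$ of any score. At $\rho=-1$ it equals the worst, $1-\mathcal C^*$.

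### 2.3 Training algorithms

**Cox regression.** Let $N_i=\{j:Y_j\ge Y_i\}$ be the risk set of subject $i$. The Cox loss is
$$L(w)=\sum_{i:\Delta_i=1}\log\sum_{j\in N_i}\exp\big(w^\top(x_j-x_i)\big).$$
Without censoring, it is also the Plackett–Luce loss for listwise ranking. Write $i\prec j$ if $\Delta_i=1$ and $Y_i<Y_j$. The maximum-margin predictor is
$$\hat w=\arg\min\|w\|\quad\text{subject to}\quad w^\top(x_i-x_j)\ge 1/n\ \text{ for all } i\prec j.\tag{3}$$
This program is feasible when $X$ has rank $n$, and hence almost surely when $p\ge n$.

**Lemma 1.** Suppose that (3) is feasible and has at least one constraint. Then gradient descent on $L$ with a sufficiently small constant step size satisfies $w_t/\|w_t\|\to\hat w/\|\hat w\|$. The same holds if the terms of either sum in $L$ carry fixed positive weights.

We therefore call overfitting *benign* if $\mathcal C(\hat w)\to\mathcal C^*$, or equivalently if $\rho(\hat w)\to1$.

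**Rank interpolation.** Encode each subject by the number of events that precede it:
$$z_j=-\tfrac1n\,\#\{i:i\prec j\}.$$
The minimum-norm interpolator $w_{\rm MNI}$ minimizes $\|w\|$ subject to $Xw-z\in\operatorname{span}(\mathbf 1)$. If $X$ has rank $n$, then
$$w_{\rm MNI}=X^\top\beta,\qquad \beta=(XX^\top)^{-1}(z+c\mathbf 1),\tag{4}$$
where $c$ is determined by $\mathbf 1^\top\beta=0$.

## 3 Equivalence of Cox regression and rank interpolation

### 3.1 A deterministic condition

Our first result does not use the data model.

**Theorem 1.** Suppose that $X$ has rank $n$ and that no event is tied with another subject. Then $\hat w=w_{\rm MNI}$ if and only if
$$\sum_{j\in N_i}\beta_j\le0\ \text{ for every event } i,\qquad \beta_j\le0\ \text{ for every censored } j.\tag{5}$$

Under (5), the partial likelihood and the squared loss on ranks produce the same ordering of every test set.

### 3.2 A sharp overparameterization threshold

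Let $F_T$ be the distribution function of $T$, and put $\varrho=\mathbb E[u_1(\frac12-F_T(T))]$. Lemma 5 below shows that $\varrho>0$. The rearrangement inequality gives $\varrho\le1/(2\sqrt\pi)$.

**Theorem 2.** Suppose that there is no censoring and that $p\gg n$. Then
$$\mathbb P(\hat w=w_{\rm MNI})\to\begin{cases}1&\text{if }\ \liminf \kappa_n/\sqrt{8\log n}>\varrho,\\[2pt] 0&\text{if }\ \limsup \kappa_n/\sqrt{8\log n}<\varrho.\end{cases}$$

For isotropic covariates, the threshold is $p=\varrho\,n\sqrt{8\log n}$. In classification, every noisy dual coordinate must have the correct sign. Here the cumulative sums in (5) average out the noise, and the threshold is set by the extreme risk score of the longest survivor.

## 4 Generalization in the overparameterized limit

We now describe $\hat w$ whether or not (5) holds. Define
$$F(t)=\mathbb P(Y\le t,\ \Delta=1),\qquad \phi(a,1)=a,\qquad \phi(a,0)=\min(a,0).$$
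The function $F$ is continuous by (1). Let $\mathcal H$ be the set of bounded nonincreasing functions, and set
$$R(v)=\inf_{h\in\mathcal H}\ \mathbb E\,\phi\big(h(Y)-F(Y)-v^\top u,\ \Delta\big)^2.\tag{6}$$
This is a squared error against a decreasing transformation of time. A censored subject is penalized only when its score is too high.

The solution at $v=0$ is explicit. The map $b\mapsto\mathbb E\,\phi(b-F(Y),\Delta)$ is continuous and strictly increasing. It is negative at $0$ and positive at $F(\infty)$. Let $b$ be its root, choose $t_b$ with $F(t_b)=b$, and define
$$\psi=\phi(b-F(Y),\Delta)=\Delta\,(b-F(Y))_+-(F(Y)-b)_+,\qquad \mu=\mathbb E[u\psi].\tag{7}$$

**Lemma 2.** There is a constant $c_0>0$, independent of $s$, such that the following hold.

(a) The function $\sqrt R$ is convex and 1-Lipschitz.

(b) The function $R(v)-c_0\|v\|^2$ is convex and nonnegative.

(c) We have $R(0)=\mathbb E\psi^2>0$. Moreover, with $A_v=\{\Delta=1\}\cup\{b-F(Y)\le|v^\top u|\}$,
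$$0\le R(v)-R(0)+2\mu^\top v\le\mathbb E\big[(v^\top u)^2 1_{A_v}\big].$$

In particular, $\nabla R(0)=-2\mu$, and $R$ is bounded away from zero uniformly in $s$.

### 4.1 Dimension much larger than the sample size

For $\kappa\in[0,\infty)$, let $v^{(\kappa)}$ be the unique minimizer of $\kappa\|v\|^2+R(v)$, and set $d^{(\kappa)}=(1+\kappa)v^{(\kappa)}$. Set $v^{(\infty)}=0$ and $d^{(\infty)}=\mu$. By symmetry, these vectors are supported on the first $r$ coordinates and do not depend on $s$. Also, $d^{(\kappa)}=0$ if and only if $\mu=0$.

**Theorem 3.** Suppose that $p\gg n$ and $\kappa_n\to\kappa\in[0,\infty]$. Then
$$\big\|(1+\kappa_n)\hat v-d^{(\kappa)}\big\|\to0,\qquad \frac pn\|\hat\omega\|^2\to R(v^{(\kappa)}).$$
If $\mu\ne0$, it follows that
$$\rho(\hat w)=\frac{d^{(\kappa)}_1}{\sqrt{\|d^{(\kappa)}\|^2+R(v^{(\kappa)})\Big(\sqrt{n/p}+\sqrt{p/(n\lambda^2)}\Big)^2}}+o_P(1).\tag{8}$$

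### 4.2 Dimension proportional to the sample size

For $\sigma\ge0$, define $R(v,\sigma)$ by replacing $v^\top u$ in (6) with $v^\top u+\sigma g$, where $g$ is an independent standard normal. Lemma 2 still applies, with $g$ as an extra coordinate. Let
$$\gamma_0=\inf_{v,\ \sigma>0}R(v,\sigma)/\sigma^2.$$
Lemma 2(a) gives $\gamma_0\le1$.

**Theorem 4.** Fix $s$ and $\lambda$, and suppose that $p/n\to\gamma\in(\gamma_0,\infty)$. Then (3) is feasible with high probability, and $(\hat v,\|\hat\omega\|)$ converges to the unique solution of the convex program
$$\min_{v,\ \sigma\ge0}\ \frac{\|v\|^2}{\lambda}+\sigma^2\quad\text{subject to}\quad \sqrt{R(v,\sigma)}\le\sqrt\gamma\,\sigma.\tag{9}$$

This determines the limits of $\rho(\hat w)$ and $\mathcal C(\hat w)$.

## 5 Conditions for benign overfitting

**Theorem 5.** Suppose that $p\ge n$, $\kappa_n\to\kappa\in[0,\infty]$ and $\mu\neq0$. Overfitting is benign if and only if both of the following hold:

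1. $n\ll p\ll n\lambda^2$;
2. $d^{(\kappa)}$ is a positive multiple of $\mathbf e_1$.

The second condition always holds if censoring is independent of the covariates, or if higher-risk subjects drop out faster.

**Corollary 1.** Suppose that $p\ge n$ and that censoring follows (2) with $\zeta=\zeta_1\mathbf e_1$ and $\zeta_1\ge0$. Then overfitting is benign if and only if $n\ll p\ll n\lambda^2$.

This holds for every signal strength, baseline hazard and censored fraction. Other mechanisms can violate the second condition.

**Theorem 6.** In (a) and (b), fix $\theta>0$ and $\zeta\ne0$. Let the event and censoring hazards be constant in time, equal to $\varepsilon e^{\theta u_1}$ and $e^{\zeta^\top u}$ respectively.

(a) For every $\kappa\in(0,\infty]$,
$$\frac{d^{(\kappa)}}{\|d^{(\kappa)}\|}\to\frac{\zeta}{\|\zeta\|}\qquad\text{as }\varepsilon\to0.$$

(b) If $\zeta=\zeta_1\mathbf e_1$ with $\zeta_1<0$, then for every sufficiently small fixed $\varepsilon$ and whenever $n\ll p\ll n\lambda^2$,
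$$\mathcal C(\hat w)\to1-\mathcal C^*.$$

(c) For every $\delta>0$, there are $\theta>0$ and a censoring mechanism with $r=1$ and $\mathbb P(\Delta=0)<\delta$ such that $\mathcal C(\hat w)\to1-\mathcal C^*$ whenever $n\ll p\ll n\lambda^2$.

Formula (7) explains the effect. A subject censored before $t_b$ has $\psi=0$ and receives no credit for surviving until then. In a group with short follow-up, only the events count, and they all have positive scores. The group therefore looks risky whatever its true hazard. Inverse-probability-of-censoring weights cannot repair this, because positive weights do not change the limit in Lemma 1.

The failure in (b) and (c) is caused by training to interpolation.

**Proposition 1.** Suppose that $r=1$ and $p\ll n\lambda^2$. Then the first gradient descent iterate from the origin has concordance tending to $\mathcal C^*$.

## 6 Proofs of main results

We use the standard bounds $\|U\|=O_P(\sqrt n)$ and $\|\Xi\|=O_P(\sqrt n+\sqrt p)$. When $p\gg n$, we also use $\|\Xi\Xi^\top/p-I\|\to0$.

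### 6.1 Proof of Theorem 1

Let $K=\{\eta\in\mathbb R^n:\eta_i-\eta_j\ge1/n\text{ for all }i\prec j\}$. Let $K_0$ be the cone obtained by replacing $1/n$ with $0$.

**Lemma 3.** We have $K=z+K_0$. Moreover, $\eta\in K_0$ if and only if some $h\in\mathcal H$ satisfies $\eta_i=h(Y_i)$ for all events and $\eta_i\le h(Y_i)$ for all censored subjects. Consequently, for $a\in\mathbb R^n$,
$$\operatorname{dist}(a,K)^2=\min_{h\in\mathcal H}\sum_i\phi\big(h(Y_i)+z_i-a_i,\ \Delta_i\big)^2.\tag{10}$$

*Proof.* Since $z\in K$, we have $z+K_0\subseteq K$. Conversely, if $i\prec j$, the events in $[Y_i,Y_j)$ form a chain from $i$ to $j$ with $n(z_i-z_j)$ links. So every $\eta\in K$ satisfies $\eta_i-\eta_j\ge z_i-z_j$, which means $\eta-z\in K_0$.

If $h$ exists, then $\eta_i=h(Y_i)\ge h(Y_j)\ge\eta_j$ whenever $i\prec j$. Conversely, given $\eta\in K_0$, let $h(t)$ be the value of $\eta$ at the last event at or before $t$. If there is no such event, let $h(t)=\max_j\eta_j$. This $h$ has the required properties. Minimizing over the censored coordinates gives (10). ∎

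The predictor $w_{\rm MNI}$ is feasible in (3). It is optimal exactly when every feasible $w$ satisfies
$$0\le\langle w_{\rm MNI},\,w-w_{\rm MNI}\rangle=\langle\beta,\,Xw-z\rangle.$$
Since $X$ has rank $n$, the vector $Xw-z$ ranges over all of $K_0$. By the construction of $h$ above, $K_0$ is generated by $\pm\mathbf 1$, the vectors $-\mathbf 1_{N_i}$ for events $i$, and the vectors $-\mathbf e_j$ for censored $j$. Testing $\beta$ against these generators gives (5). ∎

### 6.2 Proof of Theorem 2

**Argument sketch.** We split $\beta$ into a rank term, a signal term and rotationally invariant noise. The noise is negligible in all the relevant averages, so it remains to compare the first two terms.

Relabel the subjects so that $T_1<\dots<T_n$, and write $U=[a,U']$. After relabeling, $U'$ and $\Xi$ are still standard Gaussian and independent of $a$. Let $P$ be the projection onto $H=\mathbf 1^\perp$, and put $\bar z=Pz$ and $\bar a=Pa$. Below, $J$ ranges over initial and final segments of $\{1,\dots,n\}$, and $\operatorname{av}_J$ denotes the average over $J$.

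**Step 1: The noise.** Define the following operator on $H$:
$$B=p\,\big(P(\lambda U'U'^\top+\Xi\Xi^\top)P\big)^{-1}.$$
Let $B_0$ be the same operator without the $U'$ term. Then $\|B_0-I\|\to0$, $0\preceq B\preceq B_0$ and $\operatorname{rank}(B_0-B)\le s$. Hence $\|B-I\|_F^2=o_P(n)$.

The law of $B$ is invariant under rotations of $H$. Let $y\in\{\bar z,\bar a\}$. Given $y$ and the spectrum of $B$, the mean of $\|(B-I)y\|^2$ is $\|y\|^2\|B-I\|_F^2/(n-1)$. So $\|(B-I)y\|=o_P(\sqrt n)$.

By the same invariance, we can write
$$By=\alpha_y\,y+\tau_y\|y\|\frac{\Pi g}{\|\Pi g\|},\qquad \alpha_y\to1,\quad\tau_y\to0.$$
Here $\Pi$ projects onto $\{\mathbf 1,y\}^\perp$, and $g\sim N(0,I_n)$ is independent of $y$.

The strong law of large numbers gives $\max_J|\operatorname{av}_J g|=O_P(1)$. Also, $\|g-\Pi g\|^2\sim\chi^2_2$ and $\|y\|/\|\Pi g\|=O_P(1)$. Therefore
$$\max_J\big|\operatorname{av}_J(By)-\alpha_y\operatorname{av}_J(y)\big|\to0.\tag{11}$$

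**Step 2: The dual vector.** By (4), $\beta\in H$ solves $PXX^\top\beta=\bar z$. With $\nu=\lambda a^\top\beta$, this reads
$$p\beta=B\bar z-\nu B\bar a.$$
Taking the inner product with $\bar a/n$ gives
$$(\kappa_n+\bar a^\top B\bar a/n)\,\nu=\bar a^\top B\bar z/n.$$
The law of large numbers and the Glivenko–Cantelli theorem give $\|\bar a\|^2/n\to1$ and $\bar a^\top\bar z/n\to\varrho$. Hence $(1+\kappa_n)\nu\to\varrho$. By (11), uniformly in $J$,
$$\operatorname{av}_J(p\beta)=\pm\frac12\Big(1-\frac{|J|}n\Big)-(1+o_P(1))\frac{\varrho}{1+\kappa_n}\operatorname{av}_J(\bar a)+o_P(1).\tag{12}$$
The sign is positive for initial segments and negative for final segments. Since $\mathbf 1^\top\beta=0$, condition (5) holds if (12) has the sign of its first term for every $|J|\le n/2$.

**Step 3: Above the threshold.** We have $\max_i|\bar a_i|=(1+o_P(1))\sqrt{2\log n}$. So, for some $\delta>0$, the second term of (12) is at most $\frac12-\delta$ in absolute value with high probability. This handles $|J|\le\delta n$.

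For $\delta n<|J|\le n/2$, we have $|\operatorname{av}_J\bar a|\le\|\bar a\|/\sqrt{\delta n}=O_P(1)$. Since $\kappa_n\to\infty$, the second term tends to zero, while the first is at least $1/4$ in absolute value. Thus (5) holds with high probability.

**Step 4: Below the threshold.** Before relabeling, $\Lambda_0(T_i)=E_ie^{-\theta a_i}$, where the $E_i$ are independent standard exponentials, independent of $a$. Let $k$ be the subject with the smallest $a_k$. Comparing the longest survivor with subject $k$ gives
$$a_k\le a_n\le a_k+\theta^{-1}\big(\log\max_iE_i-\log E_k\big)=a_k+O_P(\log\log n).$$
Hence $\bar a_n=-(1+o_P(1))\sqrt{2\log n}$. Taking $J=\{n\}$ in (12) gives
$$p\beta_n=-\frac12+(1+o_P(1))\frac{\varrho\sqrt{2\log n}}{1+\kappa_n}+o_P(1).$$
This is positive with high probability, which violates (5). ∎

### 6.3 Proof of Theorem 3

Let $R_n(v)=\operatorname{dist}(Uv,K)^2/n$. Its square root is convex, and $R_n(0)\le\|z\|^2/n\le1$.

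**Lemma 4.** For every fixed $\ell$, we have $\sup_{\|v\|\le \ell}|R_n(v)-R(v)|\to0$.

**Step 1: Eliminating the nuisance coefficients.** Let $A=p(\Xi\Xi^\top)^{-1}$, so that $\|A-I\|\to0$. The smallest $\omega$ with $\Xi\omega=q$ has $\|\omega\|^2=q^\top Aq/p$. Hence $\hat v$ and $\hat q=\Xi\hat\omega$ solve
$$\min_{v,q}\ \kappa_n\|v\|^2+q^\top Aq/n\quad\text{subject to}\quad Uv+q\in K,\tag{13}$$
and $(p/n)\|\hat\omega\|^2=\hat q^\top A\hat q/n$.

Put $V_n(v)=\kappa_n\|v\|^2+R_n(v)$. Replacing $A$ by $I$ changes the objective in (13) by a factor $1+o_P(1)$. Since $\min V_n\le1$,
$$V_n(\hat v)\le\kappa_n\|\hat v\|^2+\|\hat q\|^2/n\le\min V_n+o_P(1).\tag{14}$$

**Step 2: Finite $\kappa$.** Fix $\delta>0$. By Lemmas 2(b) and 4, with high probability
$$V_n(v)\ge V_n(v^{(\kappa)})+c_0\delta^2/2\qquad\text{whenever }\|v-v^{(\kappa)}\|=\delta.$$
By convexity, the same bound holds outside this sphere. So (14) gives $\|\hat v-v^{(\kappa)}\|\to0$. Applying (14) again gives $\|\hat q\|^2/n\to R(v^{(\kappa)})$.

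**Step 3: Infinite $\kappa$.** Now (14) gives $\|\hat v\|\to0$. Thus $\hat\eta=U\hat v+\hat q\in K$ satisfies $\|\hat\eta\|^2/n\le R_n(0)+o_P(1)$.

Let $\boldsymbol\psi\in\mathbb R^n$ collect the values of $\psi$ on the sample, and put $\tilde\psi_i=\phi(b+z_i,\Delta_i)$. Lemma 3 with $h\equiv b$ shows that $\tilde\psi\in K$. The Glivenko–Cantelli theorem gives $\|\tilde\psi-\boldsymbol\psi\|_\infty\to0$. Lemmas 2(c) and 4 then give $\|\tilde\psi\|^2/n=R_n(0)+o_P(1)$.

The midpoint of $\hat\eta$ and $\tilde\psi$ lies in $K$, so its squared norm is at least $nR_n(0)$. The parallelogram law yields $\|\hat\eta-\tilde\psi\|=o_P(\sqrt n)$, and therefore $\|\hat q-\boldsymbol\psi\|=o_P(\sqrt n)$. In particular, $\|\hat q\|^2/n\to R(0)$.

Finally, differentiate (13) in $v$ with $Uv+q$ held fixed:
$$\kappa_n\hat v=U^\top A\hat q/n=U^\top\boldsymbol\psi/n+o_P(1).$$
Since $|\psi|\le1$, we have $\mathbb E\|U^\top\boldsymbol\psi/n-\mu\|^2\le s/n\to0$. This proves both limits.

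Equation (8) follows because $(1+\kappa_n)\sqrt{n/p}=\sqrt{n/p}+\sqrt{p/(n\lambda^2)}$. ∎

### 6.4 Proof of Theorem 4

We use Gordon's inequality [Gor88] in the form given in [TOH15]. Let $S_1\subset\mathbb R^p$ and $S_2\subset\mathbb R^n$ be compact, let $f$ be continuous, and let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. For every $c$,
$$\mathbb P\Big(\min_{\omega\in S_1}\max_{y\in S_2}\{y^\top\Xi\omega+f(\omega,y)\}<c\Big)\le2\,\mathbb P\Big(\min_{\omega\in S_1}\max_{y\in S_2}\{\|\omega\|g^\top y+\|y\|g'^\top\omega+f(\omega,y)\}\le c\Big).$$
Transposing and negating gives the corresponding bound on the upper tail of $\max_y\min_\omega$.

Condition on $U$ and the outcomes. Let $S_2$ be the set of unit vectors in the polar cone of $K_0$, which is nonempty with high probability. Then
$$\operatorname{dist}(a,K)=\Big(\max_{y\in S_2}y^\top(a-z)\Big)_+.$$
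Fix $(v,\sigma)$, let $S_1$ be the sphere of radius $\sigma$, and take $f=y^\top(Uv-z)$. In either order of optimization, the comparison problem has value
$$\max_{y\in S_2}y^\top(Uv+\sigma g-z)-\sigma\|g'\|.$$
Apply Lemma 4 with $g$ as an extra column of $U$. Since $R>0$, this value divided by $\sqrt n$ tends to
$$D(v,\sigma)=\sqrt{R(v,\sigma)}-\sqrt\gamma\,\sigma.$$

**Step 1: Strictly feasible points are attainable.** Suppose that $D(v,\sigma)<0$. By the upper-tail bound, with high probability no $y\in S_2$ is positive on the whole compact convex set $\{Uv+\Xi\omega-z:\|\omega\|\le\sigma\}$. By the separation theorem, this set meets $K_0$. Hence (3) is feasible and $\|\hat w\|^2\le\|v\|^2/\lambda+\sigma^2$.

Since $\gamma>\gamma_0$, the convex function $D$ is negative somewhere. So $\{D<0\}$ is dense in $\{D\le0\}$. It follows that $\|\hat w\|^2$ is at most the value of (9) plus $o_P(1)$.

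**Step 2: The solution is asymptotically feasible.** The lower-tail bound gives
$$n^{-1/2}\min_{\|\omega\|=\sigma}\ \max_{y\in S_2}y^\top(Uv+\Xi\omega-z)\ge D(v,\sigma)-o_P(1).$$
Both sides are $O_P(1)$-Lipschitz in $(v,\sigma)$, so this holds uniformly on compact sets. The pair $(\hat v,\|\hat\omega\|)$ is bounded in probability by Step 1, and the left side is nonpositive there. Thus $D(\hat v,\|\hat\omega\|)\le o_P(1)$.

The objective of (9) is strictly convex, so its solution is unique. The two steps and compactness give convergence to that solution. ∎

### 6.5 Proofs of Theorem 5 and Corollary 1

If $p\gg n$, Theorem 5 follows from (8), because $R(v^{(\kappa)})>0$. It remains to show that overfitting is not benign along a subsequence with $p=O(n)$.

Let $\ell=3/\sqrt{c_0}$. By Lemmas 2 and 4, with high probability $R_n$ is bounded away from zero on the ball of radius $\ell$, and $\sqrt{R_n}\ge2$ on its boundary. Since $R_n(0)\le1$, convexity gives $\sqrt{R_n(v)}\ge\|v\|/\ell$ outside the ball. So $\sqrt{R_n(v)}\ge c\|v\|$ for all $v$, with a constant $c>0$. Therefore
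$$\|\Xi\|\,\|\hat\omega\|\ge\operatorname{dist}(U\hat v,K)\ge c\sqrt n\,\|\hat v\|.$$
With high probability $\|\Xi\|=O(\sqrt n)$, so $\rho(\hat w)$ stays bounded away from one. This proves Theorem 5. ∎

When $r=1$, the vector $v^{(\kappa)}$ minimizes a convex function of one variable whose derivative at zero is $-2\mu_1$. So $d^{(\kappa)}$ is a positive multiple of $\mu_1\mathbf e_1$ for every $\kappa$. Passing to subsequences along which $\kappa_n$ converges, (8) gives
$$\rho(\hat w)\to\operatorname{sgn}(\mu_1)\qquad\text{if } r=1,\ \mu_1\ne0\text{ and } n\ll p\ll n\lambda^2.\tag{15}$$
The necessity part of Theorem 5 also applies along such subsequences. Corollary 1 therefore follows from the next lemma.

**Lemma 5.** Under (2) with $\zeta=\zeta_1\mathbf e_1$ and $\zeta_1\ge0$, we have $\mu_1>0$.

Without censoring, $b=1/2$ and $\mu_1=\varrho$, so the lemma also gives $\varrho>0$.

*Proof.* Write
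$$S(t\mid a)=\mathbb P(Y\ge t\mid u_1=a)=\exp\big(-\Lambda_0(t)e^{\theta a}\big)\,G_0(t)^{\exp(\zeta_1a)}.$$
Since $F(\infty)>F(t_b)$, we have $G_0(t_b)>0$. By (1) and (7),
$$\frac{\mathbb E[\psi\mid u_1=a]}{S(t_b\mid a)}=e^{\theta a}\int_0^{t_b}(b-F(t))\frac{S(t\mid a)}{S(t_b\mid a)}\,d\Lambda_0(t)-\int_{t_b}^\infty\frac{S(t\mid a)}{S(t_b\mid a)}\,dF(t).$$
The ratio $S(t\mid a)/S(t_b\mid a)$ is nondecreasing in $a$ for $t\le t_b$ and nonincreasing in $a$ for $t\ge t_b$. The first integral is positive. So the right side is strictly increasing in $a$.

Since $\mathbb E\psi=0$, the function $\mathbb E[\psi\mid u_1=a]$ changes sign exactly once, from negative to positive, at some point $a_0$. Thus $\mu_1=\mathbb E[(u_1-a_0)\psi]>0$. ∎

### 6.6 Proof of Theorem 6

**Argument sketch.** The positive and negative parts of $\psi$ have equal means. When events are rare, the negative part is carried by subjects with very long follow-up. Their covariates lie far out in the direction $-\zeta$ and dominate $\mu$.

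We may take $u\in\mathbb R^r$. Constants below may depend on $\theta$, $\zeta$ and $r$, but not on $\varepsilon\le1$.

**Step 1: Locating $t_b$.** Here
$$S(t\mid u)=\mathbb P(Y\ge t\mid u)=\exp\big(-t\varepsilon e^{\theta u_1}-te^{\zeta^\top u}\big),\qquad F'(t)=\varepsilon\,\mathbb E\big[e^{\theta u_1}S(t\mid u)\big].$$
Both $\int_0^\infty S(t\mid u)\,dt$ and $\sup_t tS(t\mid u)$ are at most $e^{-\zeta^\top u}$. Hence
$$F(\infty)=O(\varepsilon),\qquad\mathbb E[\Delta\|u\|]=O(\varepsilon),\qquad\sup_t tF'(t)=O(\varepsilon).\tag{16}$$
For each fixed $t\ge0$, there is $c_t>0$ such that $F(t+1)-F(t)\ge c_t\varepsilon$ and $\mathbb P(Y\ge t+1)\ge c_t$.

Let $m=\mathbb E\psi_+=\mathbb E\psi_-$. Then
$$m=\int(b-F)_+\,dF=b^2/2=O(\varepsilon^2).$$
If $t_b\le t$, we would also have $m=\mathbb E\psi_-\ge c_t^2\varepsilon$, which is impossible for small $\varepsilon$. Therefore $t_b\to\infty$. In particular, $b\ge F(1)$ for small $\varepsilon$, so $m\asymp\varepsilon^2$. By (16),
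$$\|\mathbb E[u\psi_+]\|\le b\,\mathbb E[\Delta\|u\|]=O(m).\tag{17}$$

**Step 2: The direction of $\mu$.** Let $Q$ be the probability measure on pairs $(u,t)$ with density $m^{-1}S(t\mid u)1\{t>t_b\}$ with respect to $N(0,I_r)\otimes dF$. Then $\mathbb E[u\psi_-]=m\,\mathbb E_Q[u]$. Gaussian integration by parts gives
$$-\mathbb E_Q[u]=\alpha\mathbf e_1+\chi\zeta,\qquad \alpha=\frac\theta m\int_{t_b}^\infty tF'(t)\,dF(t),\qquad\chi=\mathbb E_Q\big[te^{\zeta^\top u}\big].$$
By (16), $\alpha=O(1)$. Jensen's inequality gives
$$\chi\ge t_b\exp\big(\mathbb E_Q[\zeta^\top u]\big)=t_b\exp\big(-\alpha\zeta_1-\chi\|\zeta\|^2\big).$$
Since $t_b\to\infty$, this forces $\chi\to\infty$. Together with (17), we obtain
$$\mu=m\big(\chi\zeta+O(1)\big).$$
This proves (a) for $\kappa=\infty$. In the setting of (b), it shows that $\mu_1<0$ for small $\varepsilon$. So (b) follows from (15).

**Step 3: Finite positive $\kappa$.** Let $v'=\mu/\kappa$. Compare the values of $\kappa\|v\|^2+R(v)$ at $v^{(\kappa)}$ and $v'$. Lemma 2(c) and the Cauchy–Schwarz inequality give
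$$\kappa\|v^{(\kappa)}-v'\|^2\le\mathbb E\big[(v'^\top u)^21_{A_{v'}}\big]\le\sqrt{3\,\mathbb P(A_{v'})}\,\|v'\|^2.$$
It suffices to show that $\mathbb P(A_{v'})\to0$. Bessel's inequality gives $\|\mu\|^2\le\mathbb E\psi^2\le2mF(\infty)=O(\varepsilon^3)$, so $\|v'\|=o(\varepsilon)$. For fixed $t$, once $t_b\ge t+1$,
$$\mathbb P(A_{v'})\le F(\infty)+\mathbb P(C>t)+\mathbb P\big(|v'^\top u|\ge c_t\varepsilon\big).$$
Letting $\varepsilon\to0$ and then $t\to\infty$ completes the proof of (a).

**Step 4: Light censoring.** Take $\Lambda_0(t)=t$, and choose $c\ge2$ with $e^{-c}<\delta$. Set $C=c$ if $u_1<0$, and $C=\infty$ otherwise.

First evaluate (7) at $\theta=0$, where $T$ is independent of $u$. We have
$$\mathbb E\,\phi(F(c)-F(Y),\Delta)\ge(1-e^{-c})^2/2-e^{-2c}>0.$$
So $b<F(c)$, and therefore $\psi=b-F(Y)$. Since $\mathbb E[u_1F(T)]=0$,
$$\mu_1=\mathbb E\big[u_1(F(T)-F(Y))\big]=\mathbb E[u_11\{u_1<0\}]\ \mathbb E(F(T)-F(c))_+<0.$$
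The law of $(u_1,Y,\Delta)$ is continuous in $\theta$ in total variation. Hence $F$, $b$, $\mu_1$ and $\mathbb P(\Delta=0)$ are continuous in $\theta$. For small $\theta>0$, we still have $\mu_1<0$ and $\mathbb P(\Delta=0)<\delta$. Now (15) proves (c). ∎

### 6.7 Proof of Proposition 1

The first iterate is a positive multiple of $-\nabla L(0)=X^\top M$, where
$$M=\sum_{i:\Delta_i=1}\big(\mathbf e_i-\mathbf 1_{N_i}/|N_i|\big).$$
Each summand sums to zero and is constant on the support of every later summand. So the summands are orthogonal, and $\|M\|^2\le n$. By exchangeability, $\mathbb EM_1^2\le1$.

We have $M_i=\Delta_i-\hat\Lambda(Y_i)$, where $\hat\Lambda$ is the Nelson–Aalen estimator. At every $t$ with $\mathbb P(Y\ge t)>0$, the Glivenko–Cantelli theorem gives
$$\hat\Lambda(t)\to\Lambda(t)=\int_0^t \frac{dF(\tau)}{\mathbb P(Y\ge\tau)}.$$
Hence $M_1\to\Delta_1-\Lambda(Y_1)$. The second-moment bound makes $U_{11}M_1$ uniformly integrable, so it converges in $L^1$. By exchangeability and the law of large numbers,
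$$\frac1n\sum_iU_{i1}M_i\to\mathbb E[u_1(\Delta-\Lambda(Y))]=\int\mathbb P(Y\ge t)\operatorname{Cov}\big(u_1,e^{\theta u_1}\mid Y\ge t\big)\,d\Lambda_0(t).$$
The equality uses (1). The integral is positive because $e^{\theta u_1}$ is strictly increasing in $u_1$.

For $w=X^\top M$, the coordinate $v_1$ is therefore positive and of order $\lambda n$. Since $r=1$, all other columns of $X$ are independent of $M$. So the remaining coordinates of $v$ have norm $O_P(\lambda\sqrt{sn})$, and $\|\omega\|=O_P(\sqrt{pn})$. Both are $o_P(\lambda n)$, which gives $\rho(w)\to1$. ∎

## 7 Conclusion and future work

Training the Cox model to interpolation replaces the partial likelihood by a least-squares criterion on transformed ranks. Under covariate-independent censoring, this is harmless exactly when $n\ll p\ll n\lambda^2$. Under covariate-dependent censoring, it can reverse the predicted ranking.

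Our probabilistic results are asymptotic and assume Gaussian bi-level covariates. Finite-sample rates and general spectra remain to be studied. Theorem 6(a) also leaves open the case $\kappa=0$ when $\zeta$ is not parallel to $\mathbf e_1$. Finally, it would be useful to know whether neural survival models acquire the same dependence on follow-up time.

## Appendix: Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

We use the comparison argument of [JDST20]. The loss is convex and smooth, and its infimum $0$ is not attained. Put $\delta_t=w_{t+1}-w_t$. The standard descent bounds give $L(w_t)\to0$ and $\sum_t\|\delta_t\|^2<\infty$. In particular, $\|w_t\|\to\infty$.

Let $\bar w=\hat w/\|\hat w\|$, and let $m=1/(n\|\hat w\|)$ be the largest normalized margin. For all $w$ and all $a>0$,
$$L(w)\ge\log\big(1+e^{-m\|w\|}\big),\qquad L(a\bar w)\le n^2e^{-ma}.$$
Fix $\epsilon>0$. For all large $t$, these bounds give $L((1+\epsilon)\|w_t\|\bar w)\le L(w_t)$. Convexity then yields
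$$(1+\epsilon)\langle\delta_t,\bar w\rangle\ge\frac{\langle\delta_t,w_t\rangle}{\|w_t\|}\ge\|w_{t+1}\|-\|w_t\|-\frac{\|\delta_t\|^2}{2\|w_t\|}.$$
Summing over $t$ gives $\liminf\langle w_t,\bar w\rangle/\|w_t\|\ge1/(1+\epsilon)$. Now let $\epsilon\to0$.

With positive weights, subtract the infimum from $L$. Only the multiplicative constants in the two exponential bounds change, so the same argument applies. ∎

### A.2 Proof of Lemma 2

(a) The function $|\phi(\cdot,\Delta)|$ is nonnegative, convex and 1-Lipschitz. So the square root of the expectation in (6) is jointly convex in $(h,v)$ and 1-Lipschitz in $v$. Taking the infimum over the convex set $\mathcal H$ preserves both properties in $v$.

(b) Let $\bar u(t)=\mathbb E[u\mid Y=t,\Delta=1]$, and put
$$\Gamma=\mathbb E\big[\Delta(u-\bar u(Y))(u-\bar u(Y))^\top\big].$$
The contribution of the events to (6) is
$$v^\top\Gamma v+\mathbb E\big[\Delta\,(h(Y)-F(Y)-v^\top\bar u(Y))^2\big].$$
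Thus $R(v)-v^\top\Gamma v$ is the infimum over $h$ of a nonnegative, jointly convex function. It is therefore nonnegative and convex.

The matrix $\Gamma$ is block diagonal. Its first $r\times r$ block does not depend on $s$. That block is positive definite because, by (1), the conditional law of $u$ given $Y$ and $\Delta=1$ has a density. The other block is $\mathbb P(\Delta=1)I$. Hence $\Gamma\succeq c_0I$.

(c) For all $a$ and $t$,
$$0\le\phi(a+t,\Delta)^2-\phi(a,\Delta)^2-2t\,\phi(a,\Delta)\le t^2.$$
The middle expression vanishes if $\Delta=0$ and $a>|t|$. Take $a=b-F(Y)$ and $t=h(Y)-b-v^\top u$.

We have $\psi\ge0$ when $Y\le t_b$, and $\psi\le0$ when $Y\ge t_b$. Since $\mathbb E\psi=0$, every $h\in\mathcal H$ satisfies
$$\mathbb E[\psi\,(h(Y)-b)]=\mathbb E[\psi\,(h(Y)-h(t_b))]\ge0.$$
This gives $R(v)\ge\mathbb E\psi^2-2\mu^\top v$. Choosing $h\equiv b$ gives the stated upper bound and shows that $R(0)=\mathbb E\psi^2$. Finally, $\mathbb E\psi_+=b^2/2>0$, so $R(0)>0$. ∎

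### A.3 Proof of Lemma 4

Write $v=(v_{\le r},v_{>r})$. Both $R(v)$ and the law of $R_n(v)$ depend on $v$ only through $(v_{\le r},\|v_{>r}\|)$.

**Pointwise convergence.** Fix these $r+1$ numbers. By the Glivenko–Cantelli theorem, $\max_i|z_i+F(Y_i)|\to0$. So we may replace $z_i$ by $-F(Y_i)$ in (10).

Put $a=F(Y)+v^\top u$. The quantities $\sqrt{R_n}$ and $\sqrt R$ are 1-Lipschitz in $a$ for the empirical and population $L^2$ norms respectively. By truncation and the law of large numbers, it suffices to treat $|a|\le c$ for a constant $c$.

In that case, clipping $h$ to $[-c,c]$ does not increase the loss. Uniformly bounded monotone functions have finite bracketing numbers under every law [vdVW96, Theorem 2.7.5], and the loss is Lipschitz in $h$ on this range. The uniform law of large numbers gives $R_n(v)\to R(v)$.

**Uniformity.** Condition on the outcomes and the first $r$ columns of $U$. Let $m_n(v)$ be the conditional mean of $\sqrt{R_n(v)}$. For $\|v\|\le\ell$, the quantity $\sqrt{R_n(v)}$ is an $\ell/\sqrt n$-Lipschitz function of the remaining Gaussian entries. It therefore differs from $m_n(v)$ by more than $\delta$ with probability at most $2e^{-n\delta^2/(2\ell^2)}$.

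A net of the ball at any fixed resolution has $e^{O(s)}=e^{o(n)}$ points. Both $\sqrt{R_n}$ and $m_n$ are $O_P(1)$-Lipschitz in $v$. A union bound gives
$$\sup_{\|v\|\le\ell}\big|\sqrt{R_n(v)}-m_n(v)\big|\to0.$$
Finally, $m_n$ depends only on $(v_{\le r},\|v_{>r}\|)$ and converges pointwise to $\sqrt R$. Since it is an $O_P(1)$-Lipschitz function of $r+1$ variables, the convergence is uniform on bounded sets. ∎
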